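# How Many Lists Does a Shuffle Need in Stochastic Click Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms learn to rank under an unknown click model by shuffling items uniformly and comparing their click counts. We ask whether a small fixed pool of lists can replace the uniform shuffle. For lists of $K$ out of $L$ items, we show that the smallest pool that reproduces all click rates within relative error $\varepsilon$, in every stochastic click bandit, has size $\exp\Theta(\log L+K\log(1+M/K))$, where $M=\min\{L,1/\varepsilon\}$. We also determine when a pool of polynomial size can preserve just the order of the click rates. For complete rankings, this is possible if and only if $\varepsilon=\Omega(1/\log L)$. In contrast, $O(L^2/\varepsilon^2)$ lists serve all cascade and position-based models.

## 1. Introduction

The number of clicks on an item depends on where it is shown and on what is shown above it. Zoghi et al. (2017) observed that one remedy works in a whole class of click models, the *stochastic click bandits*. When items are displayed in a uniformly random order, a more attractive item is clicked more often. Their algorithm BatchRank is built on this fact, and so is its successor TopRank (Lattimore et al., 2018).

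A uniform shuffle of $L$ items produces $L!$ pages. A system that caches its pages, or assigns users to a fixed set of buckets, can show far fewer. In the position-based model this is harmless, because $L$ cyclic shifts give the same click rates as the uniform shuffle. How many lists are needed when the click model is unknown?

There are two natural guesses. The class was designed around the cascade and position-based models, which need only $\mathrm{poly}(L/\varepsilon)$ lists for accuracy $\varepsilon$. On the other hand, the class has exponentially many free parameters, and the best bound that follows from earlier work is $L2^{L-1}$ lists (Broder et al., 2000). The answer lies between the two. Our results are as follows.

- A shuffle preserves the order of items exactly if and only if it is min-wise independent (Theorem 1).
- We determine the logarithm of the number of lists needed to reproduce click rates, up to a constant factor, for all $K$, $L$ and $\varepsilon$ (Theorem 2). For complete rankings, the number is $L^{\Theta(1)}2^{\Theta(\min\{L,1/\varepsilon\})}$.
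- We prove lower bounds for arbitrary weighted pools that only preserve the order (Theorem 3). They are tight for short lists, and they identify exactly when polynomial size is possible (Corollary 4).

We write $[n]=\{1,\dots,n\}$ and $S+x=S\cup\{x\}$. Logarithms are natural and all hidden constants are absolute. Throughout, $L\ge2$, $1\le K\le L$ and $0\le\varepsilon\le1/2$.

## 2. Background

### 2.1. Stochastic Click Bandits

The user sees a list $(d_1,\dots,d_K)$ of distinct items from $[L]$. Item $d$ is attractive with probability $\alpha(d)$, independently of other items. Position $k$ is clicked with probability $\chi(S)\alpha(d_k)$, where $S=\{d_1,\dots,d_{k-1}\}$ and $\chi(S)\in[0,1]$ is the *examination probability*. These are Assumptions 1–3 of Zoghi et al. (2017).

We set $\chi(S)=0$ for $|S|\ge K$. Their Assumptions 4 and 5 then say that, for $x,y\notin S$,
$$\chi(S+x)\le\chi(S),\qquad \chi(S+x)\le\chi(S+y)\ \text{ if }\alpha(x)\ge\alpha(y).\tag{1}$$
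Their Assumption 6 says that the click-maximizing list has the lowest examination probability at every position. By (1), it holds whenever sorting by $\alpha$ maximizes clicks. Our upper bounds use only (1). The instances in our lower bounds satisfy all six assumptions.

In the *position-based model* (PBM), $\chi(S)$ depends only on $|S|$. In the *cascade model* (CM), $\chi(S)=\prod_{x\in S}(1-\alpha(x))$ for $|S|<K$.

### 2.2. Min-Wise Independence

For a random list, let $p_d(S)$ be the probability that its first $|S|$ items form the set $S$ and its next item is $d$. A uniformly random list satisfies
$$p_d(S)=\frac1{L\binom{L-1}{|S|}}\qquad\text{for all }|S|<K,\ d\notin S.\tag{2}$$
For $K=L$, Broder et al. (2000) showed that (2) is equivalent to *min-wise independence*: in every set of items, each member is equally likely to come first. We use this name for (2) at all $K$.

## 3. Shuffling in Click Models

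A *shuffle* is any distribution $\mu$ over lists, and its *size* is the number of lists in its support. The average examination probability of item $d$ is
$$\bar\chi_\mu(d)=\sum_S p_d(S)\chi(S),$$
and its click rate is $\alpha(d)\bar\chi_\mu(d)$. Let $U$ be the uniform shuffle. Zoghi et al. (2017, Section 5.2) prove that
$$\alpha(i)\ge\alpha(j)\implies\bar\chi_U(i)\ge\bar\chi_U(j).\tag{3}$$

We study two requirements. Each must hold in every stochastic click bandit, and for all items.

- The shuffle is *$\varepsilon$-faithful* if $|\bar\chi_\mu(d)-\bar\chi_U(d)|\le\varepsilon\bar\chi_U(d)$.
- It is *$\varepsilon$-order-preserving* if $\alpha(i)>(1+\varepsilon)\alpha(j)$ implies that the click rate of $i$ is at least that of $j$.

Let $N_{\rm fth}(\varepsilon)$ and $N_{\rm ord}(\varepsilon)$ be the smallest sizes of such shuffles. By (3), $N_{\rm ord}(\varepsilon)\le N_{\rm fth}(\varepsilon/3)$. Both sizes are at least $L$, because the PBM that examines only the first position forces every item to appear there. Our bounds are stated in terms of
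$$M=\min\{L,1/\varepsilon\},\qquad \Lambda=\log L+K\log(1+M/K).$$

## 4. Construction

If $\varepsilon<1/L$, or $L$ is below an absolute constant, we match (2) exactly, as Broder et al. (2000) do. There are at most $L(eL/K)^K$ equations. So Carathéodory's theorem gives a solution of size $\exp O(\Lambda)$.

Otherwise, we draw $\lceil\exp(C\Lambda)\rceil$ independent uniform lists once, for a large constant $C$, and give them equal weights.

The work is in showing that so small a sample suffices. Sets with the same size and the same sum of ranks are not compared by (1). Hence, for $K=L$, the level sets of examination functions have VC dimension at least $2^L/\mathrm{poly}(L)$, and the standard uniform convergence bound is exponential in $L$.

## 5. Analysis

### 5.1. Exact Shuffles

**Theorem 1.** *The following are equivalent for a shuffle: (i) it is $0$-order-preserving in every CM; (ii) it is $0$-order-preserving; (iii) it is $0$-faithful; (iv) it is min-wise independent.*

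*Proof.* The implications (iv)⇒(iii)⇒(ii)⇒(i) follow from the definitions and (3).

Assume (i). By continuity, $\bar\chi_\mu(i)=\bar\chi_\mu(j)$ in every CM with $\alpha(i)=\alpha(j)\in(0,1)$. Letting this common value tend to $1$ gives
$$\sum_{S\not\ni i,j}\big(p_i(S)-p_j(S)\big)\prod_{x\in S}(1-\alpha(x))=0$$
for all values of the other attractions. So every coefficient vanishes. This means that, given the set of items shown so far, the next item is uniform among the rest. Induction on $|S|$ gives (2). ∎

### 5.2. Faithful Shuffles

**Theorem 2.** $\log N_{\rm fth}(\varepsilon)=\Theta(\Lambda)$.

The proof is in Appendix B. For the upper bound, we describe the items above $d$ by their ranks in attractiveness. Stretching all ranks by a factor $1+\varepsilon$ has about the same effect as moving $d$ up by a fraction $\varepsilon$ of its position, whatever the click model (Lemma 5). So ranks matter only up to such a factor, and at this precision a typical set can be described in $O(\Lambda)$ bits (Lemma 6).

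For the lower bound, we build two click models that agree wherever the pool displays $d$, and differ on most other sets.

### 5.3. Order-Preserving Shuffles

An order-preserving shuffle may be far from uniform, provided that it distorts the click rates of all items in the same way. It therefore needs a different lower bound.

**Theorem 3.** *We have $\log N_{\rm ord}(\varepsilon)=O(\Lambda)$. Moreover:*

*(a) $\log N_{\rm ord}(\varepsilon)=\Omega(\log L+\min\{K,M^{1/4}\}\log M)$. In particular, $\log N_{\rm ord}(\varepsilon)=\Theta(\Lambda)$ when $K\le M^{1/4}$.*

*(b) If $\varepsilon\ge L^{-1/4}$, then $\log N_{\rm ord}(\varepsilon)=\Omega(\sqrt{\Lambda\log L})$.*

The proof is in Appendix C. Suppose that a suitable sketch of the items shown so far predicts the next item. Then we can encode the prediction in a click model that favors one of two nearly tied items. So the next item must be unpredictable, and the entropy of the sketch must grow along the list.

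**Corollary 4.** *Let $L\to\infty$, with $K$ and $\varepsilon$ depending on $L$. Then $\varepsilon$-order-preserving shuffles of size $L^{O(1)}$ exist if and only if $K\log(1+M/K)=O(\log L)$. For $K=L$, the condition is $\varepsilon=\Omega(1/\log L)$.*

*Proof.* Sufficiency is the upper bound in Theorem 3. Necessity follows from part (b) when $\varepsilon\ge L^{-1/4}$. For smaller $\varepsilon$, part (b) at tolerance $L^{-1/4}$ gives $K\log(1+L^{1/4}/K)=O(\log L)$. This forces $K=O(1)$, and then the condition holds. ∎

### 5.4. Discussion

**The CM and PBM are much cheaper.** In these models, $\bar\chi_\mu(d)$ is a nonnegative combination of the probabilities of two kinds of events: "$d$ is displayed and no item of $X$ is above it", and "$d$ is among the first $k$ items". There are at most $L(2^L+K)$ such events, and each has probability at least $1/L$ under $U$. By the Chernoff bound, $O(L^2/\varepsilon^2)$ random lists are $\varepsilon$-faithful in all of these models. This is the sampling argument of Broder et al. (2000). For $K=L$ and $\varepsilon=L^{-1/4}$, it gives $O(L^{5/2})$ lists, while preserving the order in the whole class needs $\exp\Omega(L^{1/8})$.

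**Assumption 5 is what makes small pools possible.** Suppose that the second inequality in (1) is dropped, and let $K=L$. Fix an item $d$ and a pool of size $N$. Let $\chi$ indicate the sets of size at most $(L-1)/2$. Let $\chi'$ indicate the subsets of those such sets that are, in some list of the pool, the set of items above $d$. The pool gives $d$ the same average examination under both functions. The uniform shuffle gives at least $1/2$ under $\chi$, and at most $\sum_{t\ge0}\min\{1,N2^{-t}\}/L$ under $\chi'$. So even $\varepsilon=1/2$ would require $N=2^{\Omega(L)}$.

**Shapley values.** A monotone game $v:2^{[L]}\to[0,1]$ is *regular* if its players can be ordered so that replacing a player by an earlier one never lowers $v$. The Shapley value of $d$ is the mean of $v(S+d)-v(S)$, where $S$ is the set of predecessors of $d$ in a uniform ordering. Both $1-v(S)$ and $1-v(S+d)$ satisfy (1) on sets of the other players. So the proof of Theorem 2 gives a single pool of $L^{O(1)}2^{O(1/\varepsilon)}$ orderings that yields the Shapley values of all regular games within $\varepsilon$.

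**Scope.** Our lower bounds concern methods that compare total click counts. A learner that reads only the top position of a batch, as RecurRank does (Li et al., 2019), needs only $L$ lists, but it discards all other clicks.

## 6. Related Work

Radlinski and Joachims (2006) used random swaps to remove presentation bias. BatchRank, TopRank and UniRank (Gauthier et al., 2022) shuffle uniformly within groups of items. These works do not ask which other distributions would serve, or how small they can be.

The closest work is that of Broder et al. (2000). They showed that weighted min-wise independent families need $\Omega(\sqrt L\,2^L)$ permutations and that $L2^{L-1}$ suffice. Approximate min-wise independence, which is faithfulness in the CM alone, has been studied extensively (Alon et al., 2007; Chen et al., 2026). Its cost is polynomial in $L/\varepsilon$, so it cannot yield our lower bounds. Theorem 2 shows that it does not imply faithfulness in the whole class.

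Theorem 1 resembles the characterization of the Shapley value as the symmetric random-order value (Weber, 1988). Uribarri and Matakos (2026) connect restricted min-wise independence to exact Shapley values at bounded interaction order. Mitchell et al. (2022) design samples of permutations for approximate Shapley values.

Our proofs use several familiar devices: bracketing (Dudley, 1999), sprinkling from percolation theory, and perturbations that vanish on the nodes of a quadrature rule (Bakhvalov, 1959). Lemma 8 is related to entropy arguments that condition on a few random coordinates (Raghavendra and Tan, 2012).

## 7. Conclusions

Up to a polynomial in $L$ and a constant in the exponent, imitating the uniform shuffle to accuracy $\varepsilon$ costs as much as shuffling $\min\{L,1/\varepsilon\}$ items exactly. Preserving only the order has the same threshold for polynomial size.

We do not determine $N_{\rm ord}$ for long lists beyond that threshold. For $K=L$ and $L^{-1/4}\le\varepsilon\le1/\log L$, its logarithm is between $\Omega(\sqrt{\varepsilon^{-1}\log L})$ and $O(\varepsilon^{-1})$. Our pools are also random, and an explicit construction would be of interest.

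## References

- N. Alon, T. Itoh, T. Nagatani. On $(\varepsilon,k)$-min-wise independent permutations. *Random Structures & Algorithms*, 2007.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. *JCSS* 60:630–659, 2000.
- X. Chen, S. Huang, X. Li. Explicit min-wise hash families with optimal size. *SODA*, 2026.
- R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.
- C.-S. Gauthier, R. Gaudel, E. Fromont. UniRank: Unimodal bandit algorithm for online ranking. *ICML*, 2022.
- T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- S. Li, T. Lattimore, C. Szepesvári. Online learning to rank with features. *ICML*, 2019.
- R. Mitchell, J. Cooper, E. Frank, G. Holmes. Sampling permutations for Shapley value estimation. *JMLR*, 2022.
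- F. Radlinski, T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. *AAAI*, 2006.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- G. Uribarri, A. Matakos. The price of exact Shapley values. arXiv:2612.00325, 2026.
- R. J. Weber. Probabilistic values for games. In *The Shapley Value*. Cambridge University Press, 1988.
- M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesvári, Z. Wen. Online learning to rank in stochastic click models. *ICML*, 2017.

## Appendix A. Notation

| Symbol | Definition |
|---|---|
| $w$ | Item weights in $[1,2]$, with $w(S)=\sum_{x\in S}w(x)$ |
| $\rho(S,S')$ | Minimum of $\sum_{x\in S}\lvert w(x)-w(\pi(x))\rvert$ over bijections $\pi:S\to S'$, and $\infty$ if the sizes differ |
| admissible $g$ | A function from sets to $[0,1/2]$ that is $1$-Lipschitz in the pseudometric $\rho$ |
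| $\chi_g$ | For a cutoff $k\le K$: $\chi_g(S)=1-\frac{w(S)+g(S)}{2k}$ if $\lvert S\rvert<k$, and $0$ otherwise |

By Lemma 9, each $\chi_g$ is the examination function of a stochastic click bandit. We write $\chi_0$ for the case $g=0$.

We use *Maclaurin's inequality*: for nonnegative numbers $a(x)$ with mean $\bar a$, the mean of $\prod_{x\in S}a(x)$ over all $t$-subsets $S$ is at most $\bar a^{\,t}$.

We also use the following estimate. Fix a constant $A\ge1$ and let $k=\min\{K,\lfloor M/(2A)\rfloor\}$. If $k<2$, then $\Lambda=O(\log L)$. Otherwise,
$$k\log\frac M{Ak}=\Omega\big(K\log(1+M/K)\big).\tag{4}$$
For $k=K$, this holds because $M/K\ge2A$. For $k<K$, the left side is $\Omega(M)$, and $K\log(1+M/K)\le M$.

## Appendix B. Proof of Theorem 2

### B.1. Upper Bound

By Section 4, we may assume that $\varepsilon\ge1/L$ and that $L$ is large. Fix an item $d$ and label the other items $1,\dots,n$ by decreasing attraction, where $n=L-1$.

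Generate a uniform permutation by sorting independent uniform times in $[0,1]$, and let $u$ be the time of $d$. Given $u$, the other items precede $d$ independently with probability $u$. Extend these $n$ indicators to an infinite Bernoulli($u$) sequence, and let $s_1<s_2<\dots$ be the places of its ones. Then $s=(s_1,\dots,s_K)$ belongs to the set $\mathcal S$ of increasing $K$-tuples of positive integers, which we order coordinatewise. We have
$$\bar\chi_U(d)=\mathbb E\,\psi(s),\qquad\psi(s)=\chi(\{s_1,\dots,s_K\}\cap[n]).$$

The function $\psi$ is nondecreasing. Indeed, we can pass from $s$ to any $s'\ge s$ within $\mathcal S$ by repeatedly adding one to the last coordinate that is too small. Each step replaces an item by the next one in the labeling, removes item $n$, or changes nothing. So (1) applies.

Hence every nonempty level set $D=\{\psi>z\}$ is an up-set. It contains all $s$ with $s_1>n$, so $\mathbb P(D)\ge1/L$. By integration over $z$, it suffices to estimate every such $\mathbb P(D)$ within relative error $\varepsilon$.

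Take $J=\lceil C(1/\varepsilon+\log L)\rceil$ for a large constant $C$. Lemma 6 partitions the outcomes into a failure event and $Q=\exp O(\Lambda)$ cells. Draw $N\ge L^9(Q+1)$ independent lists, each with its underlying outcome.

Let $\eta$ be the $\ell_1$ distance between the empirical and true distributions on these $Q+1$ parts. Then $\mathbb E\eta\le\sqrt{(Q+1)/N}\le L^{-3}$. By McDiarmid's inequality, $\eta\le2L^{-3}$ except with probability $\exp(-L^3/2)$.

A cell that meets both $D$ and its complement lies in the set $\partial D$ of Lemma 5, with $\delta=O(1/J)$. So the empirical probability $\hat{\mathbb P}$ satisfies, for all $D$ at once,
$$|\hat{\mathbb P}(D)-\mathbb P(D)|\le\mathbb P(\partial D)+O(L^{-3})\le O(1/J)\,\mathbb P(D)+O(L^{-3})\le\varepsilon\,\mathbb P(D).$$
This conclusion depends only on the sampled lists. A union bound over the $L!$ choices of $d$ and the labeling completes the proof. ∎

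### B.2. Lower Bound

Let $\mu$ be $\varepsilon$-faithful of size $N$. Put $k=\min\{K,\lfloor M/150\rfloor\}$ and $\beta=25k/M\le1/6$. Since $N\ge L$, we may assume that $k\ge2$.

Fix an item $d$, and let $\mathcal P$ consist of the at most $N$ sets with $p_d(S)>0$. Draw the weights $w(x)$ independently and uniformly from $[1,2]$. Define the admissible function
$$g(S)=\min\Big\{\beta,\ \min_{S'\in\mathcal P}\rho(S,S')\Big\}.$$
It vanishes on $\mathcal P$, so $\bar\chi_\mu(d)$ is the same under $\chi_0$ and $\chi_g$. The two values of $\bar\chi_U(d)$ are at most $k/L$, so faithfulness implies that they differ by at most $2\varepsilon k/L$. With $S_t$ a uniform $t$-subset of $[L]\setminus\{d\}$, this says that
$$\frac1{2kL}\sum_{t<k}\mathbb E\,g(S_t)\le\frac{2\varepsilon k}L.\tag{5}$$
This holds for every $w$, and so also on average over $w$.

Let $k/2\le t<k$. By Lemma 10 and Maclaurin's inequality,
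$$\mathbb P(g(S_t)<\beta)\le\sum_{S'\in\mathcal P,\,|S'|=t}\mathbb E\,(2\beta)^{|S_t\setminus S'|}\le N\Big(2\beta+\frac t{L-1}\Big)^t\le N(3\beta)^{k/2}.$$
There are at least $k/3$ such values of $t$. If $N(3\beta)^{k/2}\le1/2$, the left side of (5) is at least $\beta/(12L)>2\varepsilon k/L$, a contradiction. Hence $N>\frac12\big(M/(75k)\big)^{k/2}$. Together with (4) and $N\ge L$, this gives $\log N=\Omega(\Lambda)$. ∎

### B.3. Boundaries and Cells

We call $s'\in\mathcal S$ *$\delta$-close* to $s$ if $|s'_j-s_j|\le\delta s_j$ for all $j\le K$.

**Lemma 5.** *Let $D\subseteq\mathcal S$ be an up-set and $0<\delta\le1/24$. Let $\partial D$ be the set of $s$ that have a $\delta$-close point in $D$ and another outside $D$. Then $\mathbb P(\partial D)\le30\delta\,\mathbb P(D)$.*

*Proof.* Floors are taken coordinatewise. Let $D^\circ$ be the set of $s$ such that every $s'\in\mathcal S$ with $s'\ge s-\lfloor\delta s\rfloor$ lies in $D$. The map $t\mapsto t-\lfloor\delta t\rfloor$ is nondecreasing on the integers, so $D^\circ$ is an up-set. It is contained in $D$ and disjoint from $\partial D$.

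For $\tilde t=t+\lfloor3\delta t\rfloor\le2t$, we have
$$\tilde t-\lfloor\delta\tilde t\rfloor\ge t+\lfloor3\delta t\rfloor-\lfloor2\delta t\rfloor\ge t+\lfloor\delta t\rfloor.$$
If $s\in\partial D$, then some point of $D$ is at most $s+\lfloor\delta s\rfloor$. Therefore,
$$s\in\partial D\ \text{ and }\ \tilde s\ge s+\lfloor3\delta s\rfloor\implies\tilde s\in D^\circ.\tag{6}$$

We now stretch the sequence at random. Mark each positive integer independently with probability $\theta=12\delta$. Write zeros in the marked places, and write the original sequence in the unmarked places. Given $u$, the result is a Bernoulli($(1-\theta)u$) sequence. Let $\tilde s\ge s$ be the places of its first $K$ ones. The density of $(1-\theta)u$ is at most $1/(1-\theta)$, and so
$$\mathbb P(s\notin D^\circ,\ \tilde s\in D^\circ)=\mathbb P(\tilde s\in D^\circ)-\mathbb P(s\in D^\circ)\le\frac\theta{1-\theta}\mathbb P(D^\circ)\le24\delta\,\mathbb P(D).$$

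Let $\mathcal E$ be the event that, for every $r\ge1$, at least $r$ of the first $\lceil r/(3\delta)\rceil$ integers are marked. The number $X_r$ of these marks satisfies $\mathbb E\,2^{-X_r}\le e^{-2r}$. So $\mathcal E$ fails with probability at most $\sum_{r\ge1}2^{r-1}e^{-2r}<1/5$.

The event $\mathcal E$ is independent of $s$ and implies $\tilde s\ge s+\lfloor3\delta s\rfloor$. By (6), $\frac45\mathbb P(\partial D)\le24\delta\,\mathbb P(D)$. ∎

**Lemma 6.** *Let $J$ be an integer with $C\log L\le J\le L^2$, for a large constant $C$. Outside an event of probability $O(L^{-3})$, the outcomes $(u,s_1,s_2,\dots)$ can be partitioned into $\exp O(\log L+K\log(1+J/K))$ cells, such that any two tuples $s$ from the same cell are $O(1/J)$-close.*

*Proof.* We encode the outcome in a binary string. The cells are the sets of outcomes with the same string. Integers are written in a self-delimiting code, so an integer $z$ costs $O(\log(2+|z|))$ bits.

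**Indices $j\le k=\min\{K,J\}$.** Let $b_j=\lfloor J\log s_j\rfloor$. We write $\lfloor J\log(1/u)\rfloor$, $b_1$, and the differences $b_{j+1}-b_j$ for $j<k$. These determine $u,s_1,\dots,s_k$ within factors $e^{1/J}$. The first two integers cost $O(\log L)$ bits unless $u<L^{-3}$ or $s_1>L^3$, which has probability at most $2L^{-3}$.

Let $y_j=j\log(s_{j+1}/s_j)$. The $j$-th difference is at most $1+Jy_j/j$, so it costs $O(1+\log(J/j)+y_j)$ bits. We have
$$\sum_{j<k}\big(1+\log(J/j)\big)\le k\big(2+\log(J/k)\big)=O\big(K\log(1+J/K)\big).$$
Moreover, $\sum_{j<k}y_j=\sum_{j<k}\log(s_k/s_j)$. Given $s_k=t$, the earlier places form a uniform subset of $[t-1]$. The mean of $\sqrt{t/x}$ over $x\in[t-1]$ is at most $3$. By Maclaurin's inequality, $\mathbb E\exp(\frac12\sum_j y_j)\le3^k$. So $\sum_jy_j=O(k+\log L)$ except with probability $L^{-3}$.

**Indices $J<j\le K$.** This case arises only when $K>J$, and then we can afford $O(J)$ more bits. Condition on $u$ and let $W_j=us_j-j$. This is a centered random walk with i.i.d. increments, and $\mathbb P(us_1>x)\le e^{1-x}$. Bernstein's maximal inequality gives an absolute constant $c>0$ such that
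$$\mathbb P\Big(\max_{j\le\ell}|W_j|\ge x\Big)\le2\exp\big(-c\min\{x^2/\ell,\,x\}\big).\tag{7}$$
Since $J\ge C\log L$, we may assume that $|W_j|\le j/2$ for all $j\ge J$. The exceptional probability is $O(L^{-3})$.

For each $a\ge0$ with $4^aJ<K$, divide $[4^aJ,4^{a+1}J]$ into $3J$ *steps* of length $4^a$. Group consecutive steps into $\lceil3J/2^a\rceil$ *pieces* of at most $2^a$ steps. In total there are $O(J+\log L)=O(J)$ pieces. For a step or piece $I$ with left end $t$, let
$$Z(I)=\Big\lfloor4^{-a}\max_{j\in I}|W_j-W_t|\Big\rfloor.$$
Put $\kappa(I)=2^a$ for a piece and $\kappa(I)=4^a$ for a step. By (7), $\mathbb P(Z(I)\ge z)\le2e^{-c\kappa(I)z}$ for integers $z\ge1$. Therefore,
$$\mathbb E\,e^{c\kappa(I)Z(I)/2}\le1+O\big(e^{-c2^a/2}\big).$$
The variables $Z(I)$ of the pieces are independent, and so are those of the steps. Each scale has at most $3J$ intervals of each kind. So for each kind, the product of these moments is $e^{O(J)}$. By Markov's inequality, $\sum_I\kappa(I)Z(I)=O(J)$ except with probability $2e^{-J}$.

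At scale $a$ we record values of $V_j=\lfloor W_j/4^a\rfloor$. We first write $V_J$, and then process the pieces from left to right, with one bit to announce each case below.

- If a piece has $Z=0$, we write the change of $V$ across it, which is $-1$, $0$ or $1$.
- Otherwise, we process its steps. If a step has $Z=0$, we write the change of $V$ across it. If it has $Z>0$, we write $V_j-V_t$ for all of its $4^a$ indices, at $O(Z)$ bits each.

The value of $V$ at the current left end is always known. At a change of scale, it is replaced by $\lfloor V/4\rfloor$. The total length is $O(J+\sum_I\kappa(I)Z(I))=O(J)$.

The string determines each $us_j=j+W_j$ within $O(4^a)=O(j/J)=O(us_j/J)$. It also determines $u$ within a factor $e^{1/J}$. So it determines $s_j$ within relative error $O(1/J)$. ∎

## Appendix C. Proof of Theorem 3

The upper bound follows from Theorem 2 and $N_{\rm ord}(\varepsilon)\le N_{\rm fth}(\varepsilon/3)$. For the lower bounds, let $\mu$ be $\varepsilon$-order-preserving of size $N\ge L$. For a cutoff $k\le K$ and a function $f$ on sets, write
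$$p_j[f]=\sum_{|S|<k}p_j(S)f(S).$$

Let $b:[L]\to[m]$ be a coloring whose classes have size at most $2L/m$, and let $q\in(0,1]$. The *sketch* $Y(S)$ keeps each item of $S$ independently with probability $q$, and records the multiset of colors of the kept items. A *test* is a function $f(S)=\mathbb P(Y(S)\in B_{|S|})$, where each $B_t$ is a family of multisets.

In each part, we choose a sketch and show that
$$\frac1L\sum_{i\in[L]}\big(p_j[f]-p_i[f]\big)\le\frac k{4L}\qquad\text{for every item }j\text{ and test }f.\tag{8}$$
Lemma 8 then bounds $N$ from below.

### C.1. Part (a)

We may assume that $M$ exceeds a large constant. Take $k=\min\{K,\lfloor M^{1/4}\rfloor\}$, $m=\lfloor M/(48k)\rfloor$, $q=1$, and a coloring that is as balanced as possible.

Fix a test $f$ and items $i\ne j$. Set $w(i)=w(j)=1$, and $w(x)=1+b(x)/m$ for all other items. Let $g(S)=f(S)/m$ if $S$ avoids $\{i,j\}$, and $g(S)=0$ otherwise.

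The function $g$ depends only on the multiset of weights in $S$. Its values lie in $[0,1/m]$, and distinct weights differ by at least $1/m$. So $g$ is admissible. By Lemma 7 and $\varepsilon\le1/M$,
$$p_j[f]-p_i[f]\le\frac{6m\varepsilon k^2}L+\sum_{S\ni i,\,|S|<k}p_j(S)\le\frac k{8L}+\sum_{S\ni i,\,|S|<k}p_j(S).$$
The average of the last sum over $i$ is at most $(k/L)\,p_j[1]\le3k^2/(2L^2)\le k/(8L)$. This proves (8).

Since $m\ge M^{3/4}/96$, Lemma 8 gives
$$\log N\ge k\big(\tfrac34\log m-\log(4ek)\big)\ge\tfrac k4\log M.$$
Together with $N\ge L$, this proves part (a). ∎

### C.2. Part (b)

Here $M=1/\varepsilon\le L^{1/4}$. Take $k=\min\{K,\lfloor M/192\rfloor\}$. As before, we may assume that $k\ge2$. Define
$$\beta=48\varepsilon k\le\tfrac14,\qquad\lambda=\log\frac1{2\beta},\qquad h=\Big\lfloor\frac{3\log N}\lambda\Big\rfloor+2.$$
Since $\lambda\le\frac14\log L\le\frac14\log N$, we have $h\le4\lambda^{-1}\log N$. We show that
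$$(\log N)^2\ge\tfrac1{384}\,k\lambda\log L.\tag{9}$$
By (4) with $A=96$, and by $N\ge L$, this implies part (b).

If $h>k$, then $\log N\ge k\lambda/4$ and (9) holds. So let $h\le k$. We use the sketch with $m=L$, the identity coloring, and $q=1/(24h)$.

Let $\mathcal P$ be the family of sets formed by the first $t<k$ items of a list in the pool. Then $|\mathcal P|\le kN$. Fix $i\ne j$, set $w(i)=w(j)=1$, and draw the other weights independently and uniformly from $[1,2]$.

By Lemma 10, the probability that some $S,S'\in\mathcal P$ have $|S\setminus S'|>h$ and $\rho(S,S')\le\beta$ is at most
$$(kN)^2k^2e^{-\lambda(h-1)}\le N^3e^{-\lambda(h-1)}<1.$$
Fix weights for which there is no such pair.

Let $f$ be a test. If $S,S'\in\mathcal P$ and $\rho(S,S')\le\beta$, then the two sets have the same size and their symmetric difference has at most $2h$ items. Their sketches can be coupled to agree except with probability $2hq$. So $|f(S)-f(S')|\le1/12$. Define the admissible function
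$$g(S)=\min\Big\{\beta,\ \min_{S'\in\mathcal P}\big(\beta f(S')+\rho(S,S')\big)\Big\}.$$
On $\mathcal P$, we then have $f-\frac1{12}\le g/\beta\le f$. Both $p_i$ and $p_j$ are supported on $\mathcal P$ at sizes below $k$. By Lemma 7,
$$p_j[f]-p_i[f]\le\frac{p_j[g]-p_i[g]}\beta+\frac{p_j[1]}{12}\le\frac{6\varepsilon k^2}{\beta L}+\frac k{8L}=\frac k{4L}.$$
This proves (8).

Finally, $4ek/q=96ekh\le96ek^2\le\sqrt L$. Lemma 8 gives $\log N\ge k\log L/(96h)$, and (9) follows from $h\le4\lambda^{-1}\log N$. ∎

### C.3. Tied Items and Entropy

**Lemma 7.** *For every $j$, $p_j[1]\le3k/(2L)$. If $w(i)=w(j)=1$ and $g$ is admissible, then $|p_j[g]-p_i[g]|\le6\varepsilon k^2/L$.*

*Proof.* Consider the PBM that examines exactly the first $k$ positions. Letting $\alpha(i)/\alpha(j)$ decrease to $1+\varepsilon$ gives $p_j[1]\le(1+\varepsilon)p_i[1]$ for all $i,j$. Since $\sum_ip_i[1]=k$, the first claim follows.

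For the second claim, let $\alpha(x)=e^{4(w(x)-2)}$ for $x\ne j$, and let $\alpha(j)$ increase to $\alpha(i)/(1+\varepsilon)$. Lemma 9 applies to these attractions. So $p_j[\chi_g]\le(1+\varepsilon)p_i[\chi_g]$, and the same holds with $i$ and $j$ exchanged. Hence
$$\big|p_j[\chi_g]-p_i[\chi_g]\big|\le\frac{3\varepsilon k}{2L}.$$
The same bound holds for $\chi_0$. Now use $g=2k(\chi_0-\chi_g)$ on sets of size below $k$. ∎

**Lemma 8.** *If (8) holds, then $\log N\ge qk\big(\frac34\log m-\log(4ek/q)\big)$.*

*Proof.* Draw a list from $\mu$, and keep each of its first $k$ positions independently with probability $q$. Let $Y_t$ be the multiset of colors at the kept positions among the first $t$. Let $\tau_t$ be the total variation distance between $(Y_t,d_{t+1})$ and $(Y_t,X)$, where $X$ is an independent uniform item.

For each $t<k$, choose an event $E_t$ that attains $\tau_t$. Define the tests $f_j(S)=\mathbb P((Y(S),j)\in E_{|S|})$. The first $|S|$ items form the set $S$ with probability $\sum_ip_i(S)$. So (8) gives
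$$\sum_{t<k}\tau_t=\sum_j\frac1L\sum_i\big(p_j[f_j]-p_i[f_j]\big)\le\frac k4.$$

By Fano's inequality, two distributions on $m$ points at total variation distance $\tau$ have entropies within $\tau\log m+\log2$. Also, $H(b(X))\ge\log(m/2)$. Applying these facts conditionally on $Y_t$, and averaging, gives
$$H\big(b(d_{t+1})\mid Y_t\big)\ge(1-\tau_t)\log m-\log4.$$

If position $t+1$ is kept, then $Y_{t+1}$ determines the pair $(Y_t,b(d_{t+1}))$ up to at most $k$ choices. If it is not kept, then $Y_{t+1}=Y_t$. Conditioning on this coin can only lower entropy, and so
$$H(Y_{t+1})\ge H(Y_t)+q\big((1-\tau_t)\log m-\log(4k)\big).$$
Summing over $t$ gives $H(Y_k)\ge qk\big(\frac34\log m-\log(4k)\big)$.

On the other hand, $Y_k$ is a function of the list and the $k$ coins. So $H(Y_k)\le\log N+kq\log(e/q)$, and the claim follows. ∎

## Appendix D. Technical Lemmas

**Lemma 9.** *Let $g$ be admissible and $k\le K$. Let $\alpha\in(0,1]^L$ satisfy*
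$$\alpha(x)\ge\big(1+4(w(x)-w(y))\big)\alpha(y)\qquad\text{whenever }w(x)>w(y),$$
*as $\alpha(x)=e^{4(w(x)-2)}$ does. Then $(\alpha,\chi_g)$ is a stochastic click bandit that satisfies all six assumptions, and sorting by $\alpha$ maximizes clicks.*

*Proof.* The values of $\chi_g$ lie in $[0,1]$. Draw the attractions independently. Examine the position below a set $S$ when an independent uniform variable is at most $\chi_g(S)$. This satisfies Assumptions 1–3.

Fix $S$, and let $\Delta_x=w(x)+g(S+x)-g(S)\ge1/2$ for $x\notin S$. If $\alpha(x)\ge\alpha(y)$, then $w(x)\ge w(y)$, and admissibility gives
$$0\le\Delta_x-\Delta_y\le2\big(w(x)-w(y)\big).$$
These inequalities prove (1). They also give $\Delta_x/\Delta_y\le1+4(w(x)-w(y))\le\alpha(x)/\alpha(y)$.

Extend any list to a permutation, and suppose that the set $S$ is followed by $y$ and then $x$, where $\alpha(x)\ge\alpha(y)$. Exchanging these two items changes the expected number of clicks by
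$$\alpha(x)\big(\chi_g(S)-\chi_g(S+y)\big)-\alpha(y)\big(\chi_g(S)-\chi_g(S+x)\big).$$
For $|S|\le k-2$, this is $(\alpha(x)\Delta_y-\alpha(y)\Delta_x)/(2k)\ge0$. For larger $S$, it is $(\alpha(x)-\alpha(y))\chi_g(S)\ge0$. So the sorted list is optimal, and Assumption 6 follows. ∎

If a unique optimal list is required, break ties in $\alpha$ slightly and mix $\chi_g$ with a vanishing multiple of $\max\{1-|S|/K,0\}$. All of our inequalities survive in the limit.

**Lemma 10.** *Suppose that the weights of all but $r\in\{0,2\}$ items are independent and uniform on $[1,2]$. Let $|S|=|S'|$ and $t=|S\setminus S'|\ge r$. Then $\mathbb P(\rho(S,S')\le\beta)\le t^r(2\beta)^{t-r}$, where $0^0=1$.*

*Proof.* By the triangle inequality, some optimal bijection fixes $S\cap S'$. There are $t!$ bijections from $S\setminus S'$ to $S'\setminus S$. In each of them, at least $t-r$ pairs avoid the exceptional items. The weight differences in these pairs are independent and have densities at most $1$. So the absolute values of $t-r$ of them sum to at most $\beta$ with probability at most $(2\beta)^{t-r}/(t-r)!$, the volume of the corresponding $\ell_1$ ball. A union bound over the bijections completes the proof. ∎
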